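# Online convex optimization for constrained control with finitely many bits per measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonhoff, Dall'Anese and Müller bound the dynamic regret of a robustly safe controller for linear systems by the path length $P$ of the optimal steady states, the accumulated disturbance $N$, and the accumulated measurement error. We ask how much of the last term is unavoidable when the sensor sends one of $M$ symbols per step. We consider deterministic schemes that know $N$ and the horizon $T$, with a sensor that observes the state and the applied inputs, and we let $T/N$ be large. Suppose the disturbance set is small and the rate exceeds the classical stabilization threshold. For spectral radius $\rho=1$, the minimax regret has order $P+N(\log\log(T/N))^q$, where $q$ is the size of the largest Jordan block on the unit circle. For $\rho>1$, the factor multiplying $N$ lies between two powers of $\log(T/N)$, whose exponents tend to $\log\rho/\log M$ as the disturbance set shrinks. Hard constraints make the exponent strictly larger than this limit. For a family of scalar plants we determine it exactly, and show that a rate that permits safe operation, and is arbitrarily far above the threshold, can still force linear regret.

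## I. Introduction

Online convex optimization (OCO) is used to steer a dynamical system toward the minimizers of costs that are revealed one at a time [1]–[3]. For constrained linear systems, Nonhoff, Dall'Anese and Müller [1] obtain robust constraint satisfaction together with the regret bound
$$
\mathcal R_T\le c_0+c_\zeta\sum_{t=1}^T\|\zeta_t-\zeta_{t-1}\|+c_w\sum_{t=0}^{T-1}\|w_t\|+c_v\sum_{t=0}^T\|v_t\|. \tag{1}
$$
Here $\zeta_t$ is the optimal steady state, $w_t$ the disturbance, and $v_t$ the measurement error. The environment decides the first two sums. The third also depends on the designer, since $v_t$ may be the error of an observer [1, Remark 1].

This result asks two things of the measurement. Safety needs $v_t$ to stay in a fixed set under every admissible disturbance. Low regret needs the sum of the errors to be small when the actual disturbances are small. A digital sensor must meet both demands with one finite alphabet. Can it make the last term of (1) as small as the others, and if not, what is the loss?

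The closest earlier result is due to Martins [4]. He proved that an unstable plant admits no finite $\ell_p$ gain under feedback with finitely many values, but did not identify the best attainable growth. Zooming quantizers [5] give input-to-state stability [6]–[8] and $\ell_2$ stability [9] with nonlinear gains. The rates needed for stabilization and for set invariance are classical [10], [11]. Recent work on performance under rate limits treats quadratic criteria [12], [13]. To our knowledge, neither the optimal dependence on accumulated disturbances nor its interaction with hard constraints has been determined.

This paper gives lower bounds for all deterministic safe schemes. For small disturbance sets, it gives upper bounds by placing a new coder in front of the controller of [1]. The orders match for $\rho\le1$, and for $\rho>1$ the exponents match as the disturbance set shrinks. We also show that safety consumes rate even when no large disturbance occurs: at every step some messages must be held back in case one does.

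Several ingredients are borrowed. The comparison of finitely many messages with many disturbance scales follows the idea of [4]. The tracking mode of our coder is the zoom-in step of [5], and a separate mode for excursions appears in [5] and [14]. Sending the order of magnitude of a number before its digits goes back at least to [15]. The new elements are an interruptible description of the scale that loses almost no rate, and the count of messages reserved for safety.

Section II states the problem, Section III the coder, and Section IV the results. Section V solves a family of examples, and Section VI concludes. The proofs are in the appendix.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\mathbb B$ its unit ball, and $\oplus,\ominus$ are the Minkowski sum and Pontryagin difference. Logarithms are natural. For the system matrix $A$, $\rho$ is the spectral radius, $q$ is the largest size of a Jordan block whose eigenvalue has modulus $\rho$, and $H=\prod_i\max\{1,|\lambda_i(A)|\}$. We write $f\asymp g$ if $cg\le f\le Cg$.

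## II. Setting

Consider
$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,\qquad w_t\in\mathcal W,
$$
with $x_t\in\mathbb R^n$ and the constraint $z_t=(x_t,u_t)\in\mathcal Z=\mathcal X\times\mathcal U$. The steady states are the zeros of
$$
\Delta(z)=(A-I)x+Bu .
$$

**Assumption 1.** The pair $(A,B)$ is controllable. The sets $\mathcal X,\mathcal U,\mathcal W$ are compact and convex, with $0$ in their interiors. The benchmark set $\bar{\mathcal S}\subset\operatorname{int}\mathcal Z$ is a compact convex set of steady states. It is not a singleton, and $0$ lies in its relative interior.

**Assumption 2.** The admissible costs $L_t:\mathcal Z\to\mathbb R$ are those that are $G$-Lipschitz and $\alpha$-strongly convex, with $\alpha'$-Lipschitz gradient. Here $0<\alpha\le\alpha'$ and $G>\alpha\operatorname{diam}\mathcal Z$.

The last inequality ensures that quadratic costs with small linear terms are admissible. Fix $M\ge2$. At each time $t$:

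1. the sensor, knowing $x_0,\dots,x_t$ and $u_0,\dots,u_{t-1}$, sends $\sigma_t\in\{1,\dots,M\}$;
2. the controller chooses $u_t$ from $\sigma_0,\dots,\sigma_t$ and $L_0,\dots,L_{t-1}$;
3. $L_t$ is revealed.

A *scheme* is a deterministic sensor and controller. It is *safe* if $z_t\in\mathcal Z$ for all $t$, all admissible costs and all disturbance sequences in $\mathcal W$. As in [1], set
$$
\zeta_t=\arg\min_{z\in\bar{\mathcal S}}L_t(z),\qquad 
\mathcal R_T=\sum_{t=0}^T\big(L_t(z_t)-L_t(\zeta_t)\big).
$$
The minimax regret is
$$
\mathcal R^*=\inf_{\text{safe schemes}}\ \sup\Big\{\mathcal R_T:\ \sum_{t=1}^T\|\zeta_t-\zeta_{t-1}\|\le P,\ \sum_{t=0}^{T-1}\|w_t\|\le N\Big\},
$$
with $\inf\emptyset=\infty$. The budgets restrict only the performance evaluation. Safety must also hold when they are exceeded.

Throughout,
$$
0\le P\le T,\qquad 1\le N\le T/C_0,\qquad \Lambda=\log(T/N),
$$
where $C_0$ is sufficiently large. The positive constants $c,C,C_0$ may depend on all problem data, including $\mathcal W$ and $M$, but not on $T,P,N$.

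We use the following form of the main result of [1].

**Proposition 1** ([1, Theorem 1])**.** *Let Assumptions 1 and 2 hold. Let $A_K=A+BK$ be Schur, and let $\mathcal V$ be compact and convex with $0$ in its interior. Suppose a set $\mathcal E$ satisfies*
$$
A_K\mathcal E\oplus\mathcal W\oplus\mathcal V\oplus(-A\mathcal V)\subseteq\mathcal E,\qquad
\bar{\mathcal S}\subset\operatorname{int}\big((\mathcal X\ominus\mathcal E)\times(\mathcal U\ominus K\mathcal E)\big).
$$
*Run the controller of [1], with admissible parameters and initialized at the origin, on measurements $\tilde x_t=x_t+v_t$ with $v_0=0$ and $v_t\in\mathcal V$. Then $z_t\in\mathcal Z$ for all $t$, and (1) holds with constants independent of $T$ and of the cost and noise sequences.*

The coordinates in [1] are $(x,u-Kx)$, which changes only the constants.

## III. Algorithm

Let $\rho\ge1$. Divide time into blocks of length $b$, so that each block carries one of $M^b$ words. Put $F=A^b$ and $\mathcal W_b=\bigoplus_{i<b}A^i\mathcal W$.

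Both ends run a predictor $\hat x_{t+1}=A\tilde x_t+Bu_t$ with $\hat x_0=0$. The word of block $k$ is chosen at time $kb$. It specifies a correction $c_k$ for the error $e_k=x_{kb}-\hat x_{kb}$. We set $\tilde x_t=\hat x_t$, except at the last time of the block, when $\tilde x_t=\hat x_t+A^{b-1}c_k$. With $d_k=e_k-c_k$,
$$
e_{k+1}=Fd_k+\omega_k,\qquad \omega_k=\sum_{i<b}A^{b-1-i}w_{kb+i}\in\mathcal W_b, \tag{2}
$$
and the measurement error $v_t=\tilde x_t-x_t$ satisfies
$$
-v_{kb+i}=\sum_{j<i}A^{i-1-j}w_{kb+j}+\begin{cases}A^ie_k,&0\le i<b-1,\\ A^{b-1}d_k,&i=b-1.\end{cases} \tag{3}
$$

**Definition 1.** A *design* $(b,\mathcal D,s,Q)$ consists of a block length, the unit ball $\mathcal D$ of a norm $|\cdot|$, and integers with $s+Q\le M^b$, such that:

- (D1) $s$ translates of $\mathcal D$ cover $(F\mathcal D\oplus\mathcal W_b)\setminus\mathcal D$;
- (D2) for some $\eta>0$ and $\varphi\in(0,1)$, $Q-1$ translates of $\varphi\mathcal D$ cover $F\mathcal D\oplus\eta\mathcal D$.

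We call $s$ of the words *reserved* and $Q$ others *ordinary*. Given integers $g,J\ge1$, define
$$
\ell=gJ,\qquad \Gamma=(Q^g-1)^J,\qquad a=\rho^b(1+1/\ell),\qquad |e|_\ell=\sup_{i\ge0}a^{-i}|F^ie| .
$$
Since $|F^i|\le C(1+i)^{q-1}\rho^{bi}$, there is $C_1$ independent of $\ell$ with
$$
|e|\le|e|_\ell\le C_1\ell^{q-1}|e|,\qquad |Fe|_\ell\le a|e|_\ell . \tag{4}
$$
Let $\bar y$ be the maximum of $|\cdot|_\ell$ on $F\mathcal D\oplus\mathcal W_b$.

> **Algorithm 1: Coder with an interruptible header**
>
> **Initialization.** Set $c_0=0$. Block 1 starts in [S1] with $r=1$.
>
> **[S1] Tracking with radius $r$.** If $e_k\in r(F\mathcal D\oplus\eta\mathcal D)$, send the index of a cell $c+\varphi\mathcal D$ from (D2) that contains $e_k/r$. Set $c_k=rc$ and replace $r$ by $\varphi r$. Otherwise, if $|e_k|\le1$, send the remaining ordinary word, set $c_k=0$, and start a header in the next block. Otherwise apply [S3].
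>
> **[S2] Header starting in block $k$.** In any block with $|e|>1$, abandon the header and apply [S3]. In all other blocks the correction is zero.
>
> - Choose the largest $i\in\{0,\dots,\Gamma-1\}$ with $y_0:=\bar y\,2^{-i}\ge|e_k|_\ell$. Put $y_j=y_0\,[a^g(1+1/J)]^j$.
> - For $0\le j\le J$, *test $j$* passes if $|e_{k+jg}|_\ell\le y_j$.
> - Use $J$ segments of $g$ ordinary words. One of the $Q^g$ possible strings is an alarm, and the others are digits in base $Q^g-1$. For $j<J$, if test $j$ passes, segment $j$ carries the $j$th digit of $i$. If it fails, the segment carries the alarm, and a new header starts after it.
> - After $J$ digits, one ordinary word in block $k+\ell$ reports test $J$. If it passes, enter [S1] with $r=\min\{1,y_J\}$. If it fails, start a new header.
>
> **[S3] Reserved word.** Send the index of a cell $c+\mathcal D$ from (D1) that contains $e_k$. Set $c_k=c$ and enter [S1] with $r=1$.

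**Description and interpretation of Algorithm 1.** Step [S1] shrinks the error geometrically until a disturbance exceeds the current resolution. Step [S2] then reports the order of magnitude of the error. About $\Lambda$ orders of magnitude matter, so this takes about $\log\Lambda/\log Q$ blocks. For $\rho>1$, the plant meanwhile amplifies the error by about $\Lambda^{\kappa(b,Q)}$, where
$$
\kappa(b,Q)=\frac{b\log\rho}{\log Q}.
$$
Without the tests, a disturbance arriving early in a header could be amplified twice. Step [S3] is always available and provides the hard error bound.

**Implementational aspects of Algorithm 1.** The decoder can infer the mode and the radius from the words received. The coder does not use the costs or $P$. It uses $T$ and $N$ only to choose $g$ and $J$.

## IV. Theoretical Results

Assumptions 1 and 2 hold throughout this section. The first lemma shows that the coder meets both demands of Proposition 1.

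**Lemma 1.** *Let $\rho\ge1$ and fix a design.*

1. *For all $g,J$, all inputs and all disturbances in $\mathcal W$, we have $d_k\in\mathcal D$ and $e_k\in F\mathcal D\oplus\mathcal W_b$ for every $k$.*
2. *One can choose $g,J$, depending only on $\Lambda$, such that $\sum_{t<T}\|w_t\|\le N$ implies*
$$
\sum_{t=0}^T\|v_t\|\le CN\cdot\begin{cases}(\log\Lambda)^q,&\rho=1,\\ \Lambda^{\kappa(b,Q)}(\log\Lambda)^{q+3\kappa(b,Q)},&\rho>1.\end{cases}
$$

The second lemma shows that every safe scheme has reserved words, whatever its structure. Put $\mathcal Y=\mathcal X\ominus\mathcal W$. Call $w^1,\dots,w^s\in\mathcal W$ *$b$-separated* if
$$
A^bw^i\notin\mathcal Y\quad\text{for all }i,\qquad A^b(w^i-w^j)\notin\mathcal Y\oplus(-\mathcal Y)\quad\text{for }i\ne j .
$$

**Lemma 2.** *Given $s$ points that are $b$-separated, there is $\tau>0$ with the following property. Fix a safe scheme and an admissible cost sequence. Suppose some disturbance sequence in $\mathcal W$ produces $\sigma_0,\dots,\sigma_{t-1}$ and $\|z_{t-1}\|\le\tau$. Then at most $M^b-s$ continuations $(\sigma_t,\dots,\sigma_{t+b-1})$ lead to $\|u_t\|,\dots,\|u_{t+b-1}\|\le\tau$.*

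We can now state the lower bounds. They need no smallness assumption on $\mathcal W$.

**Theorem 1.**

1. *For every $A$, $\mathcal R^*\ge c(P+N)$.*
2. *If $\rho=1$, then $\mathcal R^*\ge c\big(P+N(\log\Lambda)^q\big)$.*
3. *Let $\rho>1$. Suppose there are $s$ points that are $b$-separated, and put $Q=M^b-s$. If $Q\ge2$, then*
$$
\mathcal R^*\ge c\big(P+N\Lambda^{\kappa(b,Q)}(\log\Lambda)^{q-1}\big).
$$
*If $Q<H^b$, then $\mathcal R^*\ge cT$.*

For $\rho>1$ we have $A^b\mathcal W\not\subseteq\mathcal X$ once $b$ is large, so $s=1$ is always possible. Hence $M>H$ is necessary for sublinear regret. Moreover, the exponent is always strictly greater than
$$
\kappa=\frac{\log\rho}{\log M}.
$$

The main result combines the two directions.

**Theorem 2.** *Let $M>H$ and $\mathcal W=\delta\mathcal W^\circ$, where $\mathcal W^\circ\subseteq\mathbb B$ is fixed. For every sufficiently small $\delta>0$:*

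1. *if $\rho<1$, then $\mathcal R^*\asymp P+N$;*
2. *if $\rho=1$, then $\mathcal R^*\asymp P+N(\log\Lambda)^q$;*
3. *if $\rho>1$, then*
$$
c\big(P+N\Lambda^{\kappa^-}\big)\le\mathcal R^*\le C\big(P+N\Lambda^{\kappa^+}\big),\qquad
\kappa^-=\kappa+\frac{c'\delta^{1/\kappa}}{\log(1/\delta)},\quad \kappa^+=\kappa+C'\delta^\gamma,
$$
*where $c',C',\gamma>0$ do not depend on $\delta$.*

*The controller of [1] attains the upper bounds. It is fed by Algorithm 1 if $\rho\ge1$, and by an open-loop predictor if $\rho<1$.*

*Sketch of proof:* For long blocks, both coverings in Definition 1 use roughly $H^b$ cells, a vanishing fraction of the $M^b$ words. A small disturbance set permits long blocks within the error tolerance of Proposition 1, and Lemma 1 then bounds the last term of (1). Conversely, the adversary considers impulses of many sizes. During the next $\ell$ steps, with $\ell$ of order $\log\Lambda$, two sizes must produce the same inputs. One of them incurs regret proportional to its size times the open-loop amplification. ∎

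Thus the last term of (1) can be absorbed into the others exactly when $A$ is Schur. Under the hypotheses of Theorem 2, the channel affects only the coefficient of $N$. The threshold on $M$ involves all unstable eigenvalues, whereas the limiting exponent involves only the largest modulus.

**Remark 1.** If $N$ is unknown, tune the coder with $\log T$ in place of $\Lambda$. By (8) below, the upper bounds then hold with this replacement, for all $N\ge1$ at once.

## V. Case Study

The reduced linear vehicle model of [1] consists of two integrators, so $\rho=q=1$. For a sufficiently small disturbance set, one bit per step gives regret of order $P+N\log\log(T/N)$. No finite alphabet improves this order.

For unstable plants with large disturbances, the reserved words can dominate. Fix an integer $j\ge1$ and consider
$$
x_{t+1}=\tfrac32x_t+u_t+w_t,\qquad |w_t|\le2j-\tfrac12,\qquad |x_t|\le2j+1+\tfrac1{4j},\qquad |u_t|\le3j+4, \tag{5}
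$$
with $\bar{\mathcal S}=\{(\theta,-\theta/2):|\theta|\le1/(4j)\}$. The stabilization threshold is $M>3/2$ for every $j$.

**Theorem 3.** *Consider (5) under Assumption 2.*

1. *If $M=2j+1$, safe schemes exist, but $\mathcal R^*\asymp T$, even for $P=0$ and $N=1$.*
2. *If $M\ge2j+3$, then with $\kappa^*=\log(3/2)/\log(M-2j)$,*
$$
c\big(P+N\Lambda^{\kappa^*}\big)\le\mathcal R^*\le C\big(P+N\Lambda^{\kappa^*}(\log\Lambda)^{1+3\kappa^*}\big).
$$

Safety therefore costs exactly $2j$ symbols in the exponent. For $M=2j+1$, a single initial disturbance of size at most one causes linear regret, however large $j$ is. The cause is the large disturbances that the scheme must be prepared for, although they never occur.

## VI. Conclusion

For small disturbance sets, a finite alphabet multiplies the disturbance term of the regret by a constant, a power of an iterated logarithm, or a factor between two powers of a logarithm, according to the spectral radius. Hard constraints raise the exponent in the last case and can make the regret linear.

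We have not determined the exact exponent for a general unstable plant with a fixed disturbance set. In (5), the case $M=2j+2$ has only the lower bound. Randomized schemes, and sensors that do not observe the inputs, are also left open.

## Appendix

### A. Proof of Lemma 1

We prove the first claim by induction, starting from $e_0=d_0=0$. If $d_{k-1}\in\mathcal D$, then $e_k\in F\mathcal D\oplus\mathcal W_b$ by (2). So [S3] is possible whenever $|e_k|>1$, and the index in [S2] exists. Successful tracking gives $|d_k|\le\varphi r\le1$, and [S3] gives $|d_k|\le1$. In every other block, $d_k=e_k\in\mathcal D$.

In addition, every tracking block with radius $r$ satisfies
$$
|d_{k-1}|\le r. \tag{6}
$$
After a header, this follows from test $J$ and (4).

For the second claim, set $w_t=0$ for $t\ge T$, which does not affect $v_0,\dots,v_T$. Define
$$
\mu_k=\max\{|e_k|,|d_k|\},\quad \xi_k=C_1\ell^{q-1}|\omega_k|,\quad \Phi=\sum_{i=0}^\ell a^i,\quad \Psi=(J+1)a^{2g}.
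$$
Then $|\omega_k|_\ell\le\xi_k$, and $\mu_k=|e_k|$ except in successful tracking blocks. Constants below do not depend on $g,J$.

Split the blocks $k\ge1$ into phases. A *tracking phase* is a possibly empty run of successful tracking blocks, together with the first unsuccessful one if there is one. A *header phase* is one header, including the block that ends it. For a phase occupying blocks $k,\dots,k'$, put $\Xi=\sum_{i=k-1}^{k'}\xi_i$. Each $\xi_i$ is counted in at most two phases.

*Part I: tracking phases.* Let $r$ be the initial radius. The $i$th successful block has $\mu\le Cr\varphi^i$. Suppose tracking fails in block $k'$ at radius $r'$. By (2) and (6), $|\omega_{k'-1}|>\eta r'$, so
$$
|e_{k'}|\le(1+|F|/\eta)\,|\omega_{k'-1}| .
$$
Hence $|e_{k'}|_\ell\le C\Xi$, and the sum of $\mu$ over the phase is at most $C(r+\Xi)$. If a header follows, (4) gives $|e_{k'+1}|_\ell\le C\Xi$.

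*Part II: header phases.* Test 0 always passes. For a block $k+i$ of the phase, let $j$ be the last passed test with $jg\le i$. Then $i-jg<2g$. All earlier corrections in the phase vanish and $(1+1/J)^J<3$, so
$$
|e_{k+i}|_\ell\le3a^iy_0+a^{2g}\sum_{h=k+jg}^{k+i-1}\xi_h .
$$
The sum of $\mu$ over the phase is therefore at most
$$
3\Phi y_0+2ga^{2g}\Xi. \tag{7}
$$

If another header follows, then some test $j$ passed and test $j+1$ failed. Thus
$$
a^g(1+1/J)y_j<|e_{k+(j+1)g}|_\ell\le a^g(y_j+\Xi),
$$
which gives $y_j<J\Xi$. The new header starts at most $2g$ blocks after test $j$. Its initial error is consequently at most $a^{2g}(y_j+\Xi)\le\Psi\Xi$ in the norm $|\cdot|_\ell$.

*Part III: summation.* Let $\Xi^-$ denote $\Xi$ for the preceding phase. By Parts I and II, every header has
$$
y_0\le C\Psi\Xi^-+2\bar y\,2^{-\Gamma},\qquad \bar y\le C\ell^{q-1}.
$$
Each tracking phase after the first starts in one of two ways.

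- It follows a completed header. Then $r\le y_J\le3\Phi y_0$.
- It follows [S3]. Then $r=1$ is smaller than the error in the preceding block, which is bounded by $C\Xi^-$ or by (7).

At most $T$ phases start by time $T$, and $ga^{2g}\le\Phi\Psi$. Summing over them and using (3) yields
$$
\sum_{t=0}^T\|v_t\|\le C\Big(1+\Phi\Psi\ell^{q-1}\sum_{t<T}\|w_t\|+T\Phi\ell^{q-1}2^{-\Gamma}\Big). \tag{8}
$$

For $\rho=1$, take $J=1$ and the least $g$ with $Q^g-1\ge2\Lambda$. Then $\ell\le C\log\Lambda$, $\Phi\le C\ell$ and $\Psi\le C$.

For $\rho>1$, write $\bar\kappa=\kappa(b,Q)$ and take
$$
\ell_0=\lceil\log_Q(4\Lambda)\rceil,\qquad g=\lceil\log_Q(2\ell_0)\rceil,\qquad J=\lceil\ell_0/g\rceil .
$$
Then $\Gamma\ge Q^\ell(1-JQ^{-g})\ge2\Lambda$. Since $\rho^b=Q^{\bar\kappa}$ and $\ell<\ell_0+g$,
$$
\Phi\le C\rho^{b\ell}\le C(\Lambda\ell_0)^{\bar\kappa},\qquad \Psi\le C\ell_0^{1+2\bar\kappa}.
$$

In both cases $\Gamma\ge2\Lambda$, and $\Phi\ell^{q-1}$ is bounded by a polynomial in $\Lambda$. The last term in (8) is thus at most $CT\exp(-\Lambda)=CN$. The middle term gives the stated bounds. ∎

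### B. Proof of Lemma 2

Keep the given disturbances through time $t-2$. Set $w_{t-1}=w^i$, and set the disturbances at times $t,\dots,t+b-2$ to zero. The disturbance $w_{t+b-1}$ is arbitrary and does not affect $\sigma_t,\dots,\sigma_{t+b-1}$. Safety at time $t+b$ therefore requires
$$
A^b(Ax_{t-1}+Bu_{t-1})+A^bw^i+\sum_{h<b}A^{b-1-h}Bu_{t+h}\in\mathcal Y .
$$
Equal words produce equal inputs. If $w^i$ and $w^j$ produced the same word, then $A^b(w^i-w^j)\in\mathcal Y\oplus(-\mathcal Y)$. So the $s$ words are distinct.

If all inputs along one of these words had norm at most $\tau$, then $A^bw^i$ would lie within $C\tau$ of the closed set $\mathcal Y$. This is impossible for small $\tau$. ∎

### C. Proof of Theorem 1

Fix a safe scheme. Since it is deterministic, costs and disturbances constructed in response to its actions are fixed admissible sequences. Write $L^\zeta(z)=\frac\alpha2\|z-\zeta\|^2$. We prove the bounds in $P$ and in $N$ separately, since their maximum is at least half their sum.

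*Part I: the elementary bound.* Take two points of $\bar{\mathcal S}$ at distance $d>0$, and zero disturbances. For $t\le\min\{T,P/d\}$, use $L^\zeta$ with $\zeta$ the point farther from $z_t$. Afterwards keep the cost fixed. Each of these steps contributes at least $\alpha d^2/8$, so $\mathcal R_T\ge cP$.

Next use the cost $L^0$, and fix $w\ne0$ with $\pm w\in\mathcal W$ and $\|w\|\le1$. For $\lfloor N/\|w\|\rfloor$ steps, choose the sign of $w_t=\pm w$ so that $\|x_{t+1}\|\ge\|w\|$. This gives $\mathcal R_T\ge cN$.

*Part II: reduction to episodes.* Put $\chi=N/T$, and let $\psi$ be the claimed factor multiplying $N$. It is at most polynomial in $\Lambda$. We will fix $\zeta\in\bar{\mathcal S}$ and $\ell\le C\log\Lambda$. From any history we will construct an episode of at most $\ell+1$ steps such that:

- all costs have optimal steady state $\zeta$, and all regret terms are nonnegative;
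- the total disturbance is some $\varepsilon\le1/2$;
- the regret is at least $c\psi\max\{\varepsilon,\sqrt\chi\}$.

Concatenate episodes while at least $\ell+1$ steps remain and the disturbance spent is at most $N-1/2$. Then use $L^\zeta$ and zero disturbances. If the budget stops the construction, at least $N/2$ has been spent. If time stops it, there were at least $T/(2\ell+2)$ episodes, and $T\sqrt\chi/(2\ell+2)\ge N$. In either case $\mathcal R_T\ge c\psi N$, with path length zero.

*Part III: episodes for $\rho>1$ and $Q\ge2$.* Take $\zeta=0$ and $\tau$ from Lemma 2. Let
$$
I=\lfloor\Lambda/(4\log4)\rfloor,\qquad \varepsilon_i=\chi^{1/4}4^{-i}\ge\sqrt\chi\quad(0\le i<I).
$$
Let $k$ be the largest integer with $Q^k<I$, and put $\ell=kb$. The eigenvalues of modulus $\rho$ differ from one. By the Jordan form, there is a unit vector $\hat w$ with
$$
\|(A-I)A^{\ell-1}\hat w\|\ge c\,\ell^{q-1}\rho^\ell\ge c\psi. \tag{9}
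$$

Let the episode start at $t_0$. Consider the $I$ runs on $[t_0,t_0+\ell]$ with costs $L^0$, disturbance $w_{t_0}=\varepsilon_i\hat w$, and no further disturbance. These disturbances lie in $\mathcal W$ because $\chi$ is small. If some run has $\|z_t\|>\tau$ at some time in this interval, choose it. Its regret is at least $\alpha\tau^2/2\ge\psi\chi^{1/4}$.

Otherwise, apply Lemma 2 to each of the $k$ successive words. The runs produce at most $Q^k<I$ symbol strings. Two amplitudes $\varepsilon$ and $\varepsilon'\le\varepsilon/4$ therefore produce the same inputs through time $t_0+\ell$. Their values of $\Delta(z_{t_0+\ell})$ differ by
$$
(\varepsilon-\varepsilon')(A-I)A^{\ell-1}\hat w .
$$
By (9), one of the two runs has $\|\Delta(z_{t_0+\ell})\|\ge c\psi\varepsilon$. Choose it, and replace its last cost by $L^0+p^\top\Delta$, where $p$ has a small fixed norm and points along $\Delta(z_{t_0+\ell})$.

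This cost is admissible. Its optimal steady state is $0$, because $\Delta$ vanishes on $\bar{\mathcal S}$. It is revealed only after $u_{t_0+\ell}$ is chosen. The episode thus has regret at least $c\psi\varepsilon$.

*Part IV: episodes for $\rho=1$.* There are a unit vector $\hat w$ and a vector $h$ such that, for all large $j$,
$$
\max\{h^\top A^j\hat w,\ \|(A-I)A^j\hat w\|_\infty\}\ge cj^{q-1}. \tag{10}
$$
Indeed, if the eigenvalue $1$ has a Jordan block of size $q$, its real Jordan chain gives $\hat w,h$ with $h^\top A^j\hat w=\binom j{q-1}$. Otherwise take $h=0$ and an eigenvalue $\lambda\ne1$, $|\lambda|=1$, with such a block. Choose a complex row vector $f$ and a real $\hat w$ with $f(A-\lambda I)^q=0$ and $f(A-\lambda I)^{q-1}\hat w\ne0$. Then $|f(A-I)A^j\hat w|\ge cj^{q-1}$ for large $j$.

Let $\zeta=(\theta,\bar u)$ minimize $h^\top x$ over $\bar{\mathcal S}$, and define
$$
\phi(z)=\max\{0,\ h^\top(x-\theta),\ \|\Delta(z)\|_\infty\}.
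$$
This is a maximum of $2n+2$ affine functions, each zero at $\zeta$ and nonnegative on $\bar{\mathcal S}$. Adding a small fixed multiple of any of them to $L^\zeta$ gives an admissible cost with optimal steady state $\zeta$.

If $\|z_{t_0}-\zeta\|>\chi^{1/5}$, use one step with cost $L^\zeta$ and no disturbance. Its regret exceeds $\frac\alpha2\chi^{2/5}\ge\psi\sqrt\chi$. Otherwise let
$$
I=\lfloor\Lambda/(24\log\Lambda)\rfloor,\qquad \varepsilon_i=\chi^{1/8}\Lambda^{-i}\ge\chi^{1/6}\quad(0\le i<I).
$$
Let $\ell$ be the largest integer with $(M(2n+2))^\ell<I$. Then $\ell\asymp\log\Lambda$.

For each $i$, use $L^\zeta$ and the disturbance $\varepsilon_i\hat w$ at time $t_0$. During the next $\ell$ steps use no disturbance, and add to $L^\zeta$ the term attaining $\phi(z_t)$. The regret is at least $c\sum_{j=1}^\ell\phi(z_{t_0+j})$.

These costs can reveal information about the state, so we count them along with the symbols. There are fewer than $I$ possible joint sequences. Hence two runs, with amplitudes $\varepsilon$ and $\varepsilon'\le\varepsilon/\Lambda$, have the same inputs. Mark the second run by primes.

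If $\sum_j\phi(z'_{t_0+j})\ge\ell^q\varepsilon'$, choose that run. Otherwise, the identity $x'_{t+1}-x'_t=\Delta(z'_t)+w'_t$ shows that throughout the episode
$$
\|x'_t-\theta\|+\|\Delta(z'_t)\|\le C(\chi^{1/5}+\ell^q\varepsilon')=o(\varepsilon),
$$
uniformly as $\Lambda\to\infty$. Since $x_{t_0+j}-x'_{t_0+j}=(\varepsilon-\varepsilon')A^{j-1}\hat w$, inequality (10) gives
$$
\sum_{j=1}^\ell\phi(z_{t_0+j})\ge c\,\ell^q\varepsilon-o(\ell\varepsilon).
$$
The right side is at least $c\psi\varepsilon$ for a smaller $c$, so we choose the first run.

*Part V: linear regret for $Q<H^b$.* Use the cost $L^0$ throughout. Let $w_0$ range over a small ball, contained in $\mathcal W\cap\mathbb B$, in the invariant subspace of $A$ for the eigenvalues of modulus greater than one. All later disturbances are zero. Put $k=\lfloor T/b\rfloor$.

The restriction of $A$ to this subspace has determinant of modulus $H$. Since $x_{kb+1}\in\mathcal X$, the values of $w_0$ that produce a given string $\sigma_1,\dots,\sigma_{kb}$ lie in a set of volume at most $CH^{-kb}$ in the subspace. So at least $cH^{kb}$ strings occur.

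For $0\le j<k$, call index $j$ *calm* for a run if $\|z_t\|\le\tau$ whenever $jb\le t\le(j+1)b$. Fix $f\in(0,1/2)$. By Lemma 2, the runs with at most $fk$ indices that are not calm produce at most
$$
\Big(\sum_{i\le fk}\binom ki\Big)\max\{Q,1\}^k\,M^{bfk}
$$
strings. Because $\max\{Q,1\}<H^b$, this is less than $cH^{kb}$ for a small fixed $f$ and all large $k$. Some run therefore has more than $fk$ indices that are not calm. Each time belongs to at most two indices, so that run has $\mathcal R_T\ge\alpha\tau^2fk/4\ge cT$. ∎

### D. Proof of Theorem 2

Choose $K$ with $A_K$ Schur. For $\mathcal V=\nu\mathbb B$ and $\delta\le\nu$, the minimal compact invariant set $\mathcal E$ has radius at most a constant times $\nu$. Since $\bar{\mathcal S}\subset\operatorname{int}\mathcal Z$, we can fix $\nu>0$ so that Proposition 1 applies for all $\delta\le\nu$.

For $\rho<1$, use $\tilde x_{t+1}=A\tilde x_t+Bu_t$ with $\tilde x_0=0$. Then $\|v_t\|\le\delta\sum_i\|A^i\|\le\nu$ for small $\delta$, and $\sum_t\|v_t\|\le CN$. Proposition 1 and Theorem 1 give the first claim.

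Let $\rho\ge1$, and put $\bar a=1+\|A\|\ge2$. Choose
$$
b=\Big\lfloor\frac{\log(\nu/(3\delta))}{4\log\bar a}\Big\rfloor,\qquad \mathcal D=b\bar a^b\delta\,\mathbb B .
$$
Then $\mathcal W_b\subseteq\mathcal D$. Let $s$ be the least number of translates of $\mathcal D/2$ that cover $F\mathcal D\oplus\mathcal D$. Fix $H_1\in(H,M)$. A grid aligned with the left singular vectors of $F$ gives
$$
s\le C_2\max_{0\le j\le n}\|\wedge^jA^b\|\le C_3H_1^b,
$$
where $C_2,C_3$ do not depend on $b$ or $\delta$. The second inequality is Gelfand's formula, since each exterior power of $A$ has spectral radius at most $H$.

For small $\delta$, $Q=M^b-s$ is at least $s+1$. Thus $(b,\mathcal D,s,Q)$ is a design with $\eta=1$ and $\varphi=1/2$. Lemma 1 and (3) give $v_0=0$ and
$$
\|v_t\|\le3b\bar a^{3b}\delta\le3\bar a^{4b}\delta\le\nu
$$
for all disturbances in $\mathcal W$. By Proposition 1 the scheme is safe, and Lemma 1 bounds the last term of (1). Together with Theorem 1, this proves the second claim.

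For $\rho>1$, the difference $\kappa(b,Q)-\kappa$ is at most a constant, independent of $\delta$, times $(H_1/M)^b$. By the choice of $b$, it is $O(\delta^\gamma)$ for some $\gamma>0$. Adding a further $\delta^\gamma$ to the exponent absorbs the power of $\log\Lambda$. This proves the upper bound in the third claim.

For the lower bound, choose $r_0,R_0>0$ with $r_0\mathbb B\subseteq\mathcal W^\circ$ and $\mathcal X\subseteq R_0\mathbb B$. Now take
$$
b=1+\Big\lfloor\frac{\log(R_0/(r_0\delta))}{\log\rho}\Big\rfloor .
$$
Since $\|A^b\|\ge\rho^b$, some $w\in\mathcal W$ has $A^bw\notin\mathcal X$. As $\mathcal Y\subseteq\mathcal X$, Theorem 1 applies with $s=1$. Finally,
$$
\kappa(b,M^b-1)-\kappa\ge\frac{\kappa M^{-b}}{b\log M}\ge\frac{c'\delta^{1/\kappa}}{\log(1/\delta)} .\qquad ∎
$$

### E. Proof of Theorem 3

Here $\mathcal Y=[-y,y]$ with $y=\frac32+\frac1{4j}$. Consider the $2j$ disturbances
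$$
\pm\frac{2i-1}{2j-1}\Big(2j-\frac12\Big),\qquad i=1,\dots,j .
$$
Their images under $A$ are distinct odd multiples of $\frac32+\frac3{4(2j-1)}$, which exceeds $y$. They are therefore 1-separated. Theorem 1 with $Q=M-2j$ gives both lower bounds.

For the upper bounds, take $b=1$ and $\mathcal D=[-1,1]$. Then $F\mathcal D\oplus\mathcal W=[-2j-1,2j+1]$. The translates of $\mathcal D$ centred at $\pm2,\dots,\pm2j$ satisfy (D1).

- For $M\ge2j+3$, condition (D2) holds with $\eta=1/4$ and $\varphi=7/8$. Lemma 1 applies and gives $|v_t|\le1$.
- For $M=2j+1$, take $c_t$ to be a point of $\{0,\pm2,\dots,\pm2j\}$ nearest to $e_t$. By induction, $|v_t|\le1$ again.

Write $\zeta_t=(\theta_t,-\theta_t/2)$, set $\theta_{-1}=0$, and apply $u_t=-\frac32\tilde x_t+\theta_{t-1}$. Then
$$
x_{t+1}=\theta_{t-1}-\tfrac32v_t+w_t .
$$
Hence $|x_{t+1}|\le2j+1+\frac1{4j}$ and $|u_t|\le3j+3+\frac5{8j}\le3j+4$. The scheme is safe, and in particular $\mathcal R_T\le CT$. Moreover,
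$$
x_{t+1}-\theta_{t+1}=\theta_{t-1}-\theta_{t+1}-\tfrac32v_t+w_t,
$$
$$
u_t+\tfrac12\theta_t=-\tfrac32(x_t-\theta_t+v_t)+\theta_{t-1}-\theta_t .
$$
Lipschitz continuity of the costs gives $\mathcal R_T\le C\big(1+P+N+\sum_{t\le T}|v_t|\big)$. Lemma 1 with $q=1$ completes the proof. ∎
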